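# Containment Without Convergence in a Directed Social Network with State-Dependent Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary leaders can confine the opinions of their followers to a convex hull, but confined opinions need not settle. This paper asks what followers can do inside the hull when they interact over a prescribed directed graph and have dynamics of fractional order $\alpha\in(0,1]$. The influence laws considered are regular, isotropic, and symmetric in the neighbors. They give a follower with frozen neighbors a unique, exponentially stable rest state within confidence range of all of them. For opinions of dimension at least two, every such law is shown to be universal. If the leaders are spread widely enough, the graph can be chosen so that, from an open set of initial states, rescaled group averages obey any prescribed continuous vector field on a bounded set to any prescribed accuracy. Equal gains and at most three neighbors per follower suffice, and one graph serves every $\alpha$. In particular, followers can keep all their links, achieve containment, and oscillate forever. The navigation-function law of Kan, Klotz, Pasiliao and Dixon is universal even for scalar opinions. In contrast, suppose that the leaders lie in an open ball whose radius is one tenth of the confidence range. Then, under that law and on every leader-connected graph, all solutions whose links stay uniformly within range converge to one equilibrium.

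## 1 Introduction

People who listen to several disagreeing authorities tend to hold opinions somewhere between them. If the authorities never change their minds, and everyone moves only toward the people they listen to, it is natural to expect all opinions to settle eventually. Containment control [2,3] formalizes only the first of these statements: the followers approach the convex hull of the leaders.

For constant weights the second statement also holds, since the closed loop is a stable linear system. This is true of both integer-order and fractional-order agents [3,4,5]. For nonlinear or switching weights, the general results give convergence to a set [3,6]. State-dependent weights arise whenever links must be kept within a limited range [7]. Kan, Klotz, Pasiliao and Dixon [1] combined such weights with directed influence, several leaders, and fractional-order memory. Their stability argument is built around an equilibrium to which the followers are taken to converge. Whether they must converge to a point, and what else they can do, does not appear to have been examined.

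The closest results concern other mechanisms. Convergence has been obtained for a leaderless, discrete-time bounded-confidence model with fractional memory [8]. Stubborn agents cause permanent fluctuations when interactions are random [9]. Directed interactions can produce rotations on spheres [10] and can destabilize distance-based formations [11]. Competitive systems [12] and recurrent neural networks [13] can reproduce arbitrary dynamics, but there the nonlinearities or the signed weights are freely designed. Here the law is given, the system is deterministic and autonomous, and only the graph is designed.

The main result, Theorem 10, shows that the graph alone can program arbitrary dynamics, approximately and after rescaling, when the leaders are sufficiently far apart. In dimension at least two, it applies to every law that is admissible in the sense of Definition 3. It also applies to the law of [1] in dimension one. Theorem 11 gives a network that oscillates for all $\alpha\in(0,1]$. Thus the convergence to an equilibrium used in [1] can fail even when no link is lost. Theorem 5 recovers it for nearby leaders, with a bound independent of the size of the network.

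The key step is that a law which keeps a follower within range cannot compute the arithmetic mean, and that in dimension at least two any such deviation can be turned into an amplifier. It is known that matrix-weighted averages can leave a convex hull [14]. The additional difficulty here is that signals are attenuated as they travel between different opinions. The passage from a quadratic term to arbitrary functions follows an idea from neural approximation [15]. The weight in the proof of Theorem 5 is modeled on uniqueness proofs for harmonic maps with small image [16,17].

## 2 Preliminaries

Let $D^\alpha$ be the Caputo derivative of order $\alpha\in(0,1]$ with initial time $0$. For continuous $f$, the equation $D^\alpha x=f$ means

$$x(t)=x(0)+\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}f(s)\,ds.\tag{1}$$

For a $C^1$ vector field, solutions exist, are unique, and continue while they remain in a compact subset of its domain [18]. If $\alpha<1$ and $x(s)=x(0)$ for $s<0$, then (1) implies, for $t>0$,

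$$D^\alpha x(t)=\int_0^\infty\big(x(t)-x(t-\tau)\big)\,d\mu(\tau),\qquad d\mu=\frac{\alpha\,d\tau}{\Gamma(1-\alpha)\,\tau^{1+\alpha}},\tag{2}$$

where the integral is improper at $0$ [19]. Formula (2) is also used to define $D^\alpha$ for functions of a solution. Parts (a)–(c) of the next lemma are standard comparison facts (cf. [18,20]).

**Lemma 1.**

(a) *If a scalar $x$ attains its maximum over $[0,t]$ at $t>0$, then $D^\alpha x(t)\ge0$. For a constant matrix $P\succ0$, $D^\alpha(x^TPx)\le2x^TPD^\alpha x$. If $D^\alpha x=-ax+f$ with $a>0$, then $\sup|x|\le|x(0)|+\sup|f|/a$ on every interval $[0,T]$.*

(b) *If $|x|\le b$ on $[0,t_2]$ and $D^\alpha x\ge c>0$ on $[t_1,t_2]$, then $c(t_2-t_1)^\alpha\le2b\,\Gamma(1+\alpha)$.*

(c) *If $x$ is bounded, and $D^\alpha x(t)\le-c<0$ whenever $t\ge T$ and $x(t)>\ell$, then $\limsup x\le\ell$.*

(d) *Let $x$ stay in a compact convex set $\mathcal K$ with $|D^\alpha x|\le M$, and let $\phi$ and $P\succ0$ be smooth near $\mathcal K$. Then $|D^\alpha\phi(x)|\le CM$. If $e^TP(x)e$ attains its maximum over $[0,t]$ at $t>0$, and $D^\alpha e(t)$ exists, then $e^TP(x)D^\alpha e\ge-CM|e|^2$ at $t$. The constant $C$ depends only on $\mathcal K$, $\phi$ and $P$.*

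**Proof.** The first two claims in (a) follow from (2), or from calculus if $\alpha=1$. Applying them at a maximum of $|x|^2$ gives the third.

For (b), let $\psi=-b+c'(t-t_1)_+^\alpha/\Gamma(1+\alpha)$ with $c'<c$. A positive maximum of $\psi-x$ would contradict (a), so $\psi(t_2)\le b$.

For (c), let $\psi=\ell+bE_\alpha(-\lambda(t-T)_+^\alpha)$, where $E_\alpha$ is the Mittag-Leffler function, $b>\sup|x-\ell|$, and $0<\lambda b<c$. Then $D^\alpha\psi>-c$ for $t>T$. Hence (a) gives $x\le\psi$, and $\psi\to\ell$.

For $\alpha=1$, part (d) is the chain rule. For $\alpha<1$, (1) gives $|x(t)-x(t-\tau)|\le\min(\Delta,3M\tau^\alpha)$, where $\Delta=\operatorname{diam}\mathcal K$. The substitution $u=\tau^\alpha$ yields

$$\int_0^\infty|x(t)-x(t-\tau)|^2d\mu\le\frac{6M\Delta}{\Gamma(1-\alpha)}\le6M\Delta.$$

Taylor's formula in (2) now gives the first claim. Let primes denote values at $t-\tau$. Completing the square in $e'-e$ gives

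$$0\ge e'^TP'e'-e^TPe\ge e^T(P'-P)e+2e^TP(e'-e)-C|e|^2|x'-x|^2.$$

Integration against $\mu$ gives the second claim. ∎

Consider a finite directed graph whose nodes are divided into followers $\mathcal V_F$ and leaders $\mathcal V_L$. Follower $i$ listens to a nonempty set $\mathcal N_i$ of other nodes, called its neighbors. The graph is *leader-connected* if a chain of neighbors leads from every follower to a leader.

**Lemma 2.** *On a leader-connected graph, let $z_i(t)$ be bounded scalars with $z_j\le0$ for $j\in\mathcal V_L$. Suppose that, for large $t$ and all $i\in\mathcal V_F$,*

$$D^\alpha z_i\le\sum_{j\in\mathcal N_i}a_{ij}(t)(z_j-z_i),\qquad0<a_-\le a_{ij}(t)\le a_+.$$

*Then $\limsup z_i\le0$ for all $i$.*

**Proof.** Let $\bar z_i=\limsup z_i$, and suppose that $\bar z=\max_i\bar z_i>0$. Some follower with $\bar z_i=\bar z$ has a neighbor with $\bar z_j<\bar z$. For small $\varepsilon>0$ and large $t$, the inequality $z_i(t)>\bar z-\varepsilon$ implies

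$$D^\alpha z_i\le2\varepsilon|\mathcal N_i|a_+-a_-(\bar z-\bar z_j-2\varepsilon)<0.$$

Lemma 1(c) gives $\bar z_i\le\bar z-\varepsilon$, a contradiction. ∎

## 3 Problem Formulation

### 3.1 Individual Social Behavior

Individual $i$ has a state $q_i\in\mathbb R^d$. As in [1], the leaders are stationary and the followers obey

$$D^\alpha q_i=u_i,\qquad i\in\mathcal V_F.\tag{3}$$

### 3.2 Social Interaction

The social difference on a link is $S_{ij}=|q_i-q_j|^2$, and the link requires $S_{ij}<\delta$. Let $R=\sqrt\delta$ be the confidence range, and let $B$ be the open ball of radius $R$ about the origin. The directed graph is prescribed, as in the example of [1]. No new link is created when two individuals happen to hold similar opinions.

**Assumption 1.** The graph is leader-connected.

### 3.3 Objectives

A solution is *linked* if it exists for all $t\ge0$ and $\sup_tS_{ij}(t)<\delta$ on every link. It is *contained* if the distance from each follower to the convex hull of the leaders tends to zero. The objective is to determine when such solutions converge, and how complicated they can otherwise be.

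## 4 Distributed Influence Design

A follower with $n$ neighbors applies

$$u_i=K_iU_n(p_1,\dots,p_n),\qquad K_i>0,\tag{4}$$

where $p_1,\dots,p_n\in B$ are the differences $q_j-q_i$, $j\in\mathcal N_i$. Let $\Omega_n$ be the set of $(q_1,\dots,q_n)$ for which some point $x$ satisfies $q_j-x\in B$ for all $j$. This set is open and convex.

**Definition 3.** The law $(U_n)_{n\ge1}$ is *admissible* if the following conditions hold.

- **(A1)** $U_n$ is $C^1$ with locally Hölder derivative and is symmetric in its arguments. Moreover, $U_n(Op_1,\dots,Op_n)=OU_n(p)$ for every orthogonal matrix $O$.
- **(A2)** For each $q\in\Omega_n$, exactly one point $x=r_n(q)$ within range of all $q_j$ satisfies $U_n(q_1-x,\dots,q_n-x)=0$. The matrix $-\sum_j\partial_jU_n$ is Hurwitz there, and $r_n$ is smooth.

Condition (A2) concerns only one follower with frozen neighbors. Preservation of links in a moving network is not assumed.

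The maps $r_n$ are called *rest maps*, and the matrices $W_j=\partial_jr_n(q)$ are called *sensitivities*. By uniqueness, rest maps are symmetric and commute with all isometries. Consequently,

$$\sum_jW_j=I,\qquad r_1(q_1)=q_1,\qquad r_2(q_1,q_2)=\tfrac12(q_1+q_2).$$

However, **$r_3$ is not affine**. If it were, symmetry would make it the arithmetic mean. For a unit vector $e$, the triple $0.9R(-e,e,e)$ belongs to $\Omega_3$, but its mean is at distance $1.2R$ from its first entry.

Since $\partial_jU_n(0)$ commutes with all orthogonal matrices, there are also $a_1,a_2,\nu>0$ such that

$$U_n(p)=a_n\sum_jp_j+O(|p|^{1+\nu}),\qquad n=1,2.\tag{5}$$

The *navigation law* of [1] is $U_n=-\nabla_x\varphi$, where $p_j=q_j-x$, $S_j=|p_j|^2$, $k>0$, and

$$\varphi=\frac{\gamma}{(\gamma^k+\beta)^{1/k}},\qquad\gamma=\frac12\sum_jS_j,\qquad\beta=\frac12\prod_j(\delta-S_j).$$

Differentiation gives $U_n=c(p)V(p)$, where $c=\beta(k+2\gamma/\delta)\big/\big(k(\gamma^k+\beta)^{1+1/k}\big)>0$ and

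$$V=\sum_jp_j+H(p),\qquad H=\theta\sum_j\frac{S_j}{\delta-S_j}\,p_j,\qquad\theta=\frac{2\gamma}{k\delta+2\gamma}.\tag{6}$$

In calculations involving $V$, lengths are scaled so that $\delta=1$.

**Lemma 4.** *The navigation law is admissible for all $k,\delta>0$ and $d\ge1$. For $d=1$, it has a negative sensitivity.*

**Proof.** The map $V$ is smooth and $V(0)=0$. The nonsmooth factors in the derivative of $cV$ arise from $\gamma^k$ and from $\gamma^{k-1}$ times quadratic monomials. These are homogeneous of degree $2k$ and smooth away from $0$, hence locally Hölder. Thus (A1) holds.

At $p=0$, $\sum_j\partial_jV=nI$. For $p\ne0$, $V$ is a positive multiple of

$$G=\sum_j(k/\gamma+c_j)p_j,\qquad c_j=\frac2{1-S_j}.$$

With $s=\sum_jp_j$,

$$\partial_jG=(k/\gamma+c_j)I+c_j^2p_jp_j^T-k\gamma^{-2}sp_j^T.\tag{7}$$

Suppose that $G=0$. Since $c_j=2+c_jS_j$, it follows that $(k/\gamma+2)s=-\sum_jS_jc_jp_j$. For any vector $e$, the Cauchy–Schwarz inequality and $\sum_jS_j^2\le2\gamma$ give

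$$\frac{8k}\gamma(s^Te)^2\le\Big(\frac k\gamma+2\Big)^2(s^Te)^2\le2\gamma\sum_jc_j^2(p_j^Te)^2.$$

Hence $k\gamma^{-2}ss^T\preceq\frac14\sum_jc_j^2p_jp_j^T$, and (7) gives $\sum_j\partial_jG\succ0$. Every critical point of $x\mapsto\varphi$ is therefore a nondegenerate minimum.

On the convex set $\bigcap_j(q_j+B)$, $\varphi<1$, and $\varphi\to1$ at the boundary. Every gradient descent trajectory thus converges to a minimum. The basins are open and disjoint, so connectedness leaves exactly one minimum. The implicit function theorem, applied to $V$, completes (A2).

For $d=1$, take $p_1=1/2$, then $M$ neighbors at $M^{-1/2}$, and one more neighbor at $-\tau$. The value of $G$ is positive at $\tau=0$ and tends to $-\infty$ as $\tau\to1$, so it vanishes for some $\tau\in(0,1)$. There $5/8\le\gamma\le9/8$ and $s\ge\sqrt M-1/2$. By (7), $\partial_1G<0$ for large $M$. Hence $W_1=\partial_1G/\sum_j\partial_jG<0$. ∎

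## 5 Convergence Analysis

The analysis has three parts. The first gives two conditions under which followers come to rest. The second shows how acyclic networks of resting followers amplify and compute. The third closes the loop and establishes universality.

### 5.1 Convergence to Rest

**Theorem 5.** *Consider the navigation law under Assumption 1, with arbitrary $d$, $k$, gains, and $\alpha\in(0,1]$. Every linked solution is contained. If the leaders lie in an open ball of radius $R/10$, then all linked solutions converge to the same equilibrium, and every solution starting in that ball is linked.*

**Proof.** A linked solution is bounded. By (6), it satisfies $D^\alpha q_i=\sum_ja_{ij}(t)(q_j-q_i)$, with weights between two positive constants. For any linear functional $\ell$, Lemma 2 applies to $\ell(q_i)-\max_{j\in\mathcal V_L}\ell(q_j)$. This proves containment.

Now let $\delta=1$, and center the ball at the origin. Lemma 1(a) gives

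$$D^\alpha|q_i|^2\le\sum_ja_{ij}(t)\big(|q_j|^2-|q_i|^2\big).$$

By Lemma 2, every linked solution eventually satisfies $|q_i|\le1/10$. For any solution, the same inequality prevents the maximum of $|q_i|^2-\varepsilon t^\alpha$, over all individuals and a time interval $[0,T]$, from being attained by a follower at a positive time. Letting $\varepsilon\to0$ shows that solutions starting in the ball stay there and are linked.

The map that replaces each follower by the weighted average of its neighbors, with the weights in (6), preserves the leaders' hull. Brouwer's theorem gives an equilibrium $q^*$ with all states in that hull. Define

$$x_i=q_i-q_i^*,\qquad\omega_i=\tfrac14+|q_i^*|^2\in[0.25,0.26],\qquad\Psi_i=\omega_i|x_i|^2.$$

Fix a follower $i$ and a large time. Put $\sigma_j=q_j^*-q_i^*$ and $\xi_j=x_j-x_i$, so that $p_j=\sigma_j+\xi_j$. The vectors $x_i$, $p_j$ and $\sigma_j$ have length at most $1/5$.

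On the convex set where all $|p_j|\le1/5$, (6) and $|\partial_j\theta|\le|p_j|/(4\gamma)$ give

$$|H|\le\frac5{24}\sum_j|p_j|^2,\qquad\|\partial_jH\|\le\frac{S_j(3-S_j)}{(1-S_j)^2}+\frac5{48}|p_j|\le\frac34|p_j|.$$

Since $V(\sigma)=0$, it follows that

$$\Big|V(p)-\sum_j\xi_j\Big|\le\frac34\sum_j\Big(|\sigma_j|+\frac12|\xi_j|\Big)|\xi_j|$$

and

$$\sum_j(\omega_j-\omega_i)=\sum_j|\sigma_j|^2-2q_i^{*T}H(\sigma)\ge\frac{23}{24}\sum_j|\sigma_j|^2.$$

Also, $|\omega_j-\omega_i|\le|\sigma_j|/5$, and

$$\Psi_j-\Psi_i=2\omega_ix_i^T\xi_j+\omega_j|\xi_j|^2+(\omega_j-\omega_i)\big(|x_i|^2+2x_i^T\xi_j\big).$$

Combining these relations yields

$$\sum_j(\Psi_j-\Psi_i)-2\omega_ix_i^TV(p)\ge\sum_j\Big(0.9|x_i|^2|\sigma_j|^2-0.8|x_i||\sigma_j||\xi_j|+0.2|\xi_j|^2\Big)\ge0.$$

Therefore $D^\alpha\Psi_i\le K_ic(p)\sum_j(\Psi_j-\Psi_i)$ for large $t$. Since $\Psi$ vanishes at the leaders, Lemma 2 gives $\Psi_i\to0$. ∎

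**Theorem 6.** *Let $d=1$, and let the law be admissible with all sensitivities positive. Under Assumption 1, every linked solution converges, for arbitrary leaders, gains, and $\alpha\in(0,1]$.*

**Proof.** The vectors $\bar q=\limsup q$ and $\underline q=\liminf q$, taken componentwise, satisfy the link constraints. Write $r^i(q)$ for the rest map evaluated at the neighbors of $i$. By convexity of $\Omega_n$, the difference $r^i(q)-r^i(q')$ is an average, with positive weights, of the numbers $q_j-q'_j$, $j\in\mathcal N_i$. In particular, $\limsup r^i(q(t))\le r^i(\bar q)$.

By (A2), $u_i$ has the sign of $r^i(q)-q_i$. By compactness, $u_i$ is thus bounded above by a negative constant when $t$ is large and $q_i>r^i(\bar q)+\varepsilon$. Lemma 1(c) gives $\bar q_i\le r^i(\bar q)$, and similarly $\underline q_i\ge r^i(\underline q)$.

Hence $\bar q_i-\underline q_i$ is at most a positively weighted average of the same quantities over $\mathcal N_i$. Its maximum propagates along a chain of neighbors to a leader, where it is zero. ∎

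### 5.2 Amplification of Social Influence

The remainder of Section 5 uses the following assumption, which the navigation law satisfies in every dimension.

**Assumption 2.** The law is admissible, and either $d\ge2$, or $d=1$ and some sensitivity is negative.

When $d\ge2$, only the rest maps $r_1,r_2,r_3$ are used.

**Lemma 7.** *If $d\ge2$, the sensitivities of $r_3$ generate the algebra $\mathbb R^{d\times d}$.*

**Proof.** The algebra $\mathcal A$ that they generate is invariant under orthogonal conjugation. Suppose that it is proper. It then contains no rank-one orthogonal projection, since the conjugates of one such projection generate all matrices.

Fix $X\in\mathcal A$ and any orthonormal basis, with matrix units $E_{ab}$. Conjugate $X$ by the matrices $\operatorname{diag}(\epsilon_1,\dots,\epsilon_d)$, $\epsilon_a=\pm1$, and average against $\epsilon_1\epsilon_2$. This gives $X_{12}E_{12}+X_{21}E_{21}\in\mathcal A$. Exchanging the first two basis vectors shows that $\mathcal A$ contains

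$$(X_{12}+X_{21})(E_{12}+E_{21})\quad\text{and}\quad(X_{12}-X_{21})(E_{12}-E_{21}).$$

For $Y=E_{12}+E_{21}$, the matrix $(Y+Y^2)/2$ is a rank-one projection. Hence $X_{12}+X_{21}=0$ in every orthonormal basis, and the symmetric part of $X$ is scalar. If $d\ge3$, then $(E_{12}-E_{21})^2(E_{13}-E_{31})^2=E_{11}$, so the skew part vanishes as well.

By reflection symmetry, $r_3$ maps triples in a plane through the origin into that plane. Identify the plane with $\mathbb C$. The preceding paragraph shows that the restriction of $r_3$ is holomorphic on a convex neighborhood of $0$ in $\mathbb C^3$. The identity $r_3(e^{\mathrm i\tau}q)=e^{\mathrm i\tau}r_3(q)$ leaves only linear terms in its Taylor series. The restriction is therefore the mean, contradicting the collinear example in Section 4. ∎

A *circuit* is a map obtained from input variables and constant points, called *anchors*, by finitely many applications of rest maps, called *gates*. It is smooth on the open set where all gates are defined. Conjugating a circuit by an isometry gives a circuit, since only the anchors move.

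Midpoint gates provide three exact operations:

- the average of $2^s$ circuits with values in $B$;
- multiplication on $B$ by a dyadic rational in $[0,1]$;
- for any points $a,a'$ and all large $s$, the map

$$v\mapsto a'+2^{-s}(v-a),\qquad v\text{ near }a.\tag{8}$$

To obtain (8), take $s$ successive midpoints with anchors, each moving the base point by $(a'-a)/s$. Thus a signal can be moved anywhere, but it is attenuated on the way.

Let $\mathcal G(a)$ be the set of derivatives $\Theta'(a)$ of one-input circuits with $\Theta(a)=0$. Translation, composition, and orthogonal conjugation give

$$\mathcal G(a)\mathcal G(a')\subset\mathcal G(a+a'),\qquad O\mathcal G(a)O^T=\mathcal G(Oa).\tag{9}$$

In particular, $\mathcal G(-a)=\mathcal G(a)$.

**Lemma 8.** *Under Assumption 2, $\mathcal G(0)$ contains $\lambda I$ for some $\lambda>1$, and $\mathcal G(0)$ is dense in $\mathbb R^{d\times d}$.*

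**Proof.** *Step 1: many inputs.* If a circuit satisfies $\Theta(v_1,\dots,v_m)=0$, call $\sum_l\partial_l\Theta(v)$ its *total gain* at $v$. Let $\mathcal S$ be the closure of the set of all total gains. It contains $0$ and $I$.

Let $W$ be a sensitivity. After a translation, it is attained at a point $p$ with $r_n(p)=0$. Feed the corresponding argument of $r_n$ by a translate of one circuit, and feed the remaining arguments by translates of another. This shows that

$$X,Y\in\mathcal S\ \Longrightarrow\ WX+(I-W)Y\in\mathcal S.\tag{10}$$

The choice $W=I/2$ shows that $\mathcal S$ is convex. The choice $Y=0$ shows that its linear span $\mathcal L$ is invariant under left multiplication by every sensitivity. Since $I\in\mathcal L$, Lemma 7 gives $\mathcal L=\mathbb R^{d\times d}$; this is trivial if $d=1$. Thus $\mathcal S$ has interior points.

Suppose that $\mathcal S\ne\mathbb R^{d\times d}$. Let $Y$ be a boundary point nearest to some interior point. An inscribed ball touches the boundary at $Y$, so the closed cone generated by $\mathcal S-Y$ is a half-space $\{\ell\le0\}$. By (10), left multiplication by each sensitivity preserves this half-space. Hence

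$$\ell(WX)=\chi(W)\,\ell(X)\quad\text{for all }X,\qquad\chi(W)\ge0.$$

For $d=1$, this contradicts the existence of a negative sensitivity. For $d\ge2$, Lemma 7 extends $\chi$ to a unital algebra homomorphism $\mathbb R^{d\times d}\to\mathbb R$, and no such homomorphism exists. Therefore $\mathcal S=\mathbb R^{d\times d}$.

*Step 2: one input.* Choose a circuit, with inputs at $v_1,\dots,v_m$ and output $0$, whose total gain $G$ has spectral radius greater than $1$. Feed each input by a translated copy of the same circuit, and repeat to depth $M$. The resulting circuit has total gain $G^M$. Its inputs lie at the sums $v_{l_1}+\dots+v_{l_M}$, which take at most $(M+1)^m$ distinct values.

For each such value $a$, identify all inputs located at $a$ and turn the other inputs into anchors. This gives matrices

$$Y_a\in\mathcal G(a),\qquad\sum_aY_a=G^M.\tag{11}$$

The number of terms grows polynomially, while $\limsup_M|\operatorname{tr}G^M|^{1/M}$ equals the spectral radius of $G$. Hence $|\operatorname{tr}Y_a|>d$ for some $M$ and $a$, and this $Y_a$ has spectral radius greater than $1$.

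By (9), $Y_a^2\in\mathcal G(a)\mathcal G(-a)\subset\mathcal G(0)$. Some power $X$ of $Y_a^2$ satisfies $|\operatorname{tr}X|>2d$. The mean of the conjugates of $X$ by all signed permutation matrices is $(\operatorname{tr}X/d)I$. Pad this list with zero matrices up to the next power of two, and average by midpoints. The result is a scalar matrix in $\mathcal G(0)$ of modulus greater than $1$. Its square is the required $\lambda I$.

*Step 3: density.* The closure of $\mathcal G(0)$ is convex, contains $0$, and is invariant under multiplication by $\lambda$. It is therefore a convex cone. By (8) and (9), it contains every $\mathcal G(a)$. Formula (11) with $M=1$ holds for any total gain, so the cone contains $\mathcal S$. ∎

For $y\in(\mathbb R^d)^N$, write $\|y\|=\max_i|y_i|$. A continuous map $\Phi:(\mathbb R^d)^N\to\mathbb R^d$ is *realizable* if, for all $\rho,\varepsilon>0$ and every sufficiently small $\eta>0$, some circuit $\Theta$, which may depend on $\eta$, satisfies

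$$\big|\eta^{-1}\Theta(\eta y)-\Phi(y)\big|<\varepsilon\qquad\text{for }\|y\|\le\rho.$$

**Lemma 9.** *Under Assumption 2, every continuous map is realizable.*

**Proof.** Realizable maps are closed under composition and locally uniform limits. They include constants, the projections $y\mapsto y_i$, midpoints, and the matrices in $\mathcal G(0)$. By Lemma 8, they include all affine maps. It remains to realize a nonzero quadratic map.

Since $r_3$ is not affine, its second derivative is nonzero at some $p$ with $r_3(p)=0$. By (8), for large $s$ there is a circuit

$$\Theta_0(v)=r_3(p+2^{-s}v)=Xv+Q(v)+O(|v|^3),$$

where $X$ is linear and $Q\ne0$ is homogeneous quadratic.

Let $g_0$ be a circuit with $g_0(0)=0$ and $g_0'(0)=\lambda I$. The midpoint $g$ of $g_0(v)$ and $-g_0(-v)$ is odd, so $g(v)=\lambda v+O(|v|^3)$. Its iterates satisfy

$$g^m(\lambda^{-m}v)=v+O(|v|^3)\tag{12}$$

for small $v$, uniformly in $m$. Indeed, the vectors $w_l=\lambda^{m-l}g^l(\lambda^{-m}v)$ obey $|w_{l+1}-w_l|\le C\lambda^{-2(m-l)}|w_l|^3$. Induction gives $|w_l|\le2|v|$, and summation gives (12).

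Fix $\rho$ and a small $\sigma>0$. For $\eta\le\sigma$, choose $m$ with $\lambda^{-m}\sigma/\eta\le1$, and put

$$\Theta(v)=\frac\eta\sigma\,\Theta_0\Big(g^m\Big(\frac{\lambda^{-m}\sigma}{\eta}v\Big)\Big),$$

where $g$ acts on each input separately. By (12),

$$\eta^{-1}\Theta(\eta y)=Xy+\sigma Q(y)+O(\sigma^2),\qquad\|y\|\le\rho,$$

uniformly in $\eta$. Replacing the two scale factors by sufficiently close dyadic rationals makes $\Theta$ a circuit and preserves this estimate. Composition with the realizable linear map $(z,y)\mapsto(z-Xy)/\sigma$ gives $Q$ with error $O(\sigma)$. Since $\sigma$ is arbitrary, $Q$ is realizable.

Composing $Q$ with linear maps gives the square of a scalar coordinate. Polarization gives products, hence all polynomial maps. The Weierstrass theorem completes the proof. ∎

### 5.3 Universality and Nonconvergence

**Theorem 10.** *Let Assumption 2 hold, let $F:(\mathbb R^d)^N\to(\mathbb R^d)^N$ be continuous, and let $\rho,\varepsilon>0$. There is $R_*$ with the following property. For any finite set of leaders whose convex hull contains the ball $|q|\le R_*$, there are a leader-connected network with all gains equal to $1$, an open set $\mathcal O$ of initial follower states, numbers $\eta,h>0$, and weighted averages $\bar x_1,\dots,\bar x_N$ of $N$ disjoint groups of followers, such that $y=\bar x/\eta$ satisfies the following for every $\alpha\in(0,1]$.*

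(i) *As the initial state ranges over $\mathcal O$, $y(0)$ ranges over the whole ball $\|y\|<\rho$.*

(ii) *For a solution starting in $\mathcal O$, and for as long as $\|y\|\le\rho$, the social differences on all links stay uniformly below $\delta$, and*

$$\big\|h^{-1}D^\alpha y-F(y)\big\|\le\varepsilon.\tag{13}$$

(iii) *If such a solution satisfies $\|y\|\le\rho$ for all time, it is linked and contained.*

*If $d\ge2$, no follower has more than three neighbors.*

**Proof.** It suffices to assume $\varepsilon\le1$ and obtain (13) with $4\varepsilon$.

*Step 1: the circuit.* With $a_1,a_2$ from (5), set

$$\bar F=2+\max_{\|y\|\le\rho+1}\|F(y)\|,\qquad\kappa=\frac{a_1}{2a_2},\qquad Z=2(1+2\kappa)(\bar F+2)\eta.$$

Below, $C_0$ denotes a constant that depends only on the law. Choose $\eta$ so small that $Z<R/4$, that $C_0Z^{1+\nu}\le\varepsilon\eta$, and that Lemma 9 supplies circuits with

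$$\big|\Theta_i(x)-x_i-\eta F_i(x/\eta)\big|<\varepsilon\eta\quad\text{on }\mathcal K=\{\|x\|\le\eta(\rho+1)\}.\tag{14}$$

By realizing twice the desired map and then halving it, the last gate of each $\Theta_i$ can be taken to be a midpoint with an anchor. Choose $R_*$ so that all inputs, anchors, and gate values have norm less than $R_*-R$ for $x\in\mathcal K$.

Given the leaders, move each anchor slightly so that it becomes a rational convex combination of them. By compactness, the circuits remain defined on $\mathcal K$, and (14) and the norm bounds persist.

*Step 2: the network.* Followers of three kinds are used.

*Chains.* Each anchor is reached from the leaders by repeatedly taking a rational point on a segment between two points already constructed. Divide each such segment into equal pieces shorter than $R$, with the required point among the division points. Assign a follower to every interior division point, and let it listen to the two adjacent nodes. Since $r_2$ is the midpoint, these positions form an equilibrium.

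At a midpoint, both sensitivities equal $I/2$, so $\partial_1U_2=\partial_2U_2=A$ with $-A$ Hurwitz. The Jacobian of a chain is $-T_0\otimes A$, where $T_0=\operatorname{tridiag}(-1,2,-1)\succ0$. It is therefore Hurwitz.

*Gates.* Each gate becomes a follower that listens to its arguments. If a node occurs twice among these arguments, one occurrence is relayed through an extra follower with a single neighbor.

*Groups.* For each $i$, input $x_i$ becomes a follower, and $L$ further followers $z_1,\dots,z_L$ are added; the index $i$ on these is suppressed. Let $z_0$ be the output gate of $\Theta_i$. Follower $z_l$ listens to $x_i$ and $z_{l-1}$, while $x_i$ listens only to $z_L$. The integer $L$ will be chosen last.

This network is leader-connected and has the stated bound on the number of neighbors.

Let $w$ collect the chain and gate followers, and let $\phi(x)$ be their rest configuration for frozen $x\in\mathcal K$. Their Jacobian $J(x)$ at $\phi(x)$ is block triangular with Hurwitz diagonal blocks. Smoothly approximating the solution of a Lyapunov equation gives a smooth $P(x)\succ0$ with $PJ+J^TP\preceq-2I$ on $\mathcal K$.

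Put $e=w-\phi(x)$. Choose $\varepsilon_1>0$, independently of $L$, so that $x\in\mathcal K$ and $e^TP(x)e\le\varepsilon_1$ imply

$$|e|\le\varepsilon\eta,\qquad e^TP(x)D^\alpha w\le-\tfrac12|e|^2,\tag{15}$$

and keep all links of these followers uniformly within range. This is possible because their vector field is $J(x)e+o(|e|)$, uniformly on $\mathcal K$.

In each group, put $\zeta_l=z_l-x_i$ and

$$\Lambda=2^{L+1}a_2+(2^{L+1}-2)a_1,\qquad h=\frac{2a_1a_2}\Lambda,\qquad\bar x_i=x_i+\frac{a_1}\Lambda\sum_{l=1}^L2^l\zeta_l.$$

Then $\bar x_i$ is a weighted average of the group. Define $\mathcal O$ by the conditions $x\in\operatorname{int}\mathcal K$, $\|y\|<\rho$, $e^TP(x)e<\varepsilon_1$, and $(1+\kappa)\sum_{l=1}^L2^l|\zeta_l|<\eta$ in every group. Taking $e=0$ and $\zeta_1=\dots=\zeta_L=0$ proves (i).

*Step 3: uniform estimates.* Consider an interval $[0,T]$ on which $\|y\|\le\rho$ and

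$$x\in\mathcal K,\qquad e^TP(x)e\le\varepsilon_1,\qquad|\zeta_l|\le2^{-l}Z\quad(1\le l\le L).\tag{16}$$

It will be shown that, for $L$ large independently of $T$ and $\alpha$, none of the bounds in (16) is attained.

By (14) and (15),

$$|\zeta_0-\eta F_i(x/\eta)|\le2\varepsilon\eta,\qquad|\zeta_0|\le\bar F\eta\le Z.\tag{17}$$

By (5),

$$D^\alpha x_i=a_1\zeta_L+f_*,\qquad D^\alpha\zeta_l=a_2(\zeta_{l-1}-2\zeta_l)-a_1\zeta_L+f_l,\tag{18}$$

where $f_*=O\big((2^{-L}Z)^{1+\nu}\big)$ and $f_l=O\big((2^{-l}Z)^{1+\nu}\big)$. With suprema taken over $[0,T]$, it follows that

$$h^{-1}\sup|f_*|+\frac1{2a_2}\sum_{l=1}^L2^l\sup|f_l|\le C_0Z^{1+\nu}\le\varepsilon\eta.\tag{19}$$

Let $m_l=\sup|\zeta_l|$ and $g_l=(1+\kappa)|\zeta_l(0)|+\sup|f_l|/(2a_2)$. Lemma 1(a), applied to (18), gives

$$m_l\le\tfrac12m_{l-1}+\kappa m_L+g_l\quad(l<L),\qquad(1+\kappa)m_L\le\tfrac12m_{L-1}+g_L.$$

Put $G_l=m_0+\sum_{j=1}^l2^jg_j$, so that $G_l\le(\bar F+2)\eta$. Iterating the first inequality gives $m_l\le2^{-l}G_l+2\kappa m_L$. Substitution in the second gives $m_L\le2^{-L}G_L$. Hence $m_l\le2^{-l}Z/2$ for $1\le l\le L$, and the third bound in (16) is not attained.

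Next, (18) gives $|D^\alpha x|\le M_L$, where $M_L=O(2^{-L})$. At a first time when $e^TP(x)e=\varepsilon_1$, Lemma 1(d) and (15) would give

$$-CM_L|e|^2\le e^TP(x)D^\alpha e\le-\tfrac12|e|^2+CM_L|e|.$$

Here $C$ is independent of $L$ and $\alpha$, and $|e|$ lies between two fixed positive numbers. This is impossible for large $L$.

Finally,

$$\|x/\eta-y\|\le\frac{a_1LZ}{\Lambda\eta}\longrightarrow0\qquad(L\to\infty),\tag{20}$$

so $x$ stays in the interior of $\mathcal K$. By continuity, (16) holds for as long as $\|y\|\le\rho$. Links of the group followers have length at most $2Z<R/2$. All links therefore remain uniformly within range, and the solution continues.

*Step 4: the averages.* The sum in (18) telescopes:

$$\sum_{l=1}^L2^lD^\alpha\zeta_l=2a_2\zeta_0-\Lambda\zeta_L+\sum_{l=1}^L2^lf_l.$$

Consequently,

$$h^{-1}D^\alpha\bar x_i=\zeta_0+h^{-1}f_*+\frac1{2a_2}\sum_{l=1}^L2^lf_l.$$

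By (17), (19), (20), and uniform continuity of $F$ on bounded sets, (13) holds with $4\varepsilon$ for large $L$. This proves (ii).

Under (16), the gate and group followers remain in the ball $|q|\le R_*$, hence in the leaders' hull. The chain followers form a closed subsystem with a Hurwitz equilibrium in that hull. Restrict their initial states to a small sublevel set of a quadratic Lyapunov function, which does not affect (i). Lemma 1(a) keeps them in that set, and Lemma 1(c) gives convergence to the equilibrium. This proves (iii). ∎

A familiar planar oscillator need not keep oscillating when $\alpha$ is lowered. The next proof uses a saturated vector field that works for all orders at once.

**Theorem 11.** *Let Assumption 2 hold, and let the leaders' hull contain a sufficiently large ball. There are a leader-connected network with unit gains and a nonempty open set of initial states such that, for every $\alpha\in(0,1]$, each solution starting in that set is linked and contained but does not converge.*

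**Proof.** Translate the ball to the origin, and take $N=2$. Let $u,v$ be the first coordinates of $y_1,y_2$. Put $\ell=\max(|u|,|v|)$ and $s=(\operatorname{sat}u,\operatorname{sat}v)$, where $\operatorname{sat}$ is truncation to $[-1,1]$.

Define the $(u,v)$-component $f$ of $F$ by $f=s$ for $\ell\le2$ and $f=-s$ for $\ell\ge3$. For $2\le\ell\le3$, rotate $s$ by the angle $\pi(\ell-2)$ and rescale it to maximum norm $1$. Let every other component of $F$ be $-\operatorname{sat}$ of its own coordinate.

Apply Theorem 10 with $\rho=4\sqrt d$ and $\varepsilon=1/20$. Restrict $\mathcal O$ so that $\ell(0)>2$ and all coordinates of $y(0)$ lie in $(-3,3)$. By (13) and Lemma 1(a), no coordinate can reach $\pm3$. Thus (13) holds for all time, and the solution is linked and contained.

Suppose that $\ell$ reaches $1$. Let $t_1$ be the last time before its first such visit at which $\ell=2$. Assume that $u(t_1)=2$; the other three cases are identical. Let $t_2$ be the first subsequent time with $u=1$. On $[t_1,t_2]$, the first component of $f$ equals its global maximum $1$. Hence

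$$D^\alpha u=h(1+\varepsilon)-g,$$

where $g\ge0$ at all times and $g\le2h\varepsilon$ on $[t_1,t_2]$.

In (1), the constant term contributes a nonnegative amount to $u(t_2)-u(t_1)$. So does the term $-g$ on $[0,t_1]$, because the kernel is nonincreasing. Lemma 1(b) gives $h(1-\varepsilon)(t_2-t_1)^\alpha\le6\Gamma(1+\alpha)$. Therefore

$$-1=u(t_2)-u(t_1)\ge-\frac{2h\varepsilon(t_2-t_1)^\alpha}{\Gamma(1+\alpha)}\ge-\frac{12\varepsilon}{1-\varepsilon}=-\frac{12}{19},$$

a contradiction.

Thus $\ell>1$ forever, and $f$ has maximum norm $1$ along the solution. If $y$ converged, one of $\pm D^\alpha u$ and $\pm D^\alpha v$ would be at least $h/2$ for all large $t$. This contradicts Lemma 1(b). ∎

## 6 Examples

For the navigation law, Lemma 4 makes Theorems 5, 10 and 11 available for every $k$, $\delta$ and $d$. Consider three leaders in the plane, as in the simulation of [1]. If they lie in an open ball of radius $\sqrt\delta/10$, linked solutions converge on every leader-connected graph. If their triangle contains a sufficiently large disk, some graph with at most three neighbors per follower sustains oscillations at every order $\alpha\in(0,1]$.

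Consider next the pairwise barrier laws

$$U_n(p)=\sum_jw(|p_j|^2)\,p_j,$$

where $w$ is smooth, positive and nondecreasing on $[0,\delta)$, and $\int_0^\delta w=\infty$. One example is $w(S)=1/(\delta-S)$. Each such law is the negative gradient of a strictly convex function that blows up at the boundary of the range, and

$$\partial_jU_n=w(S_j)I+2w'(S_j)p_jp_j^T\succ0.$$

These laws are therefore admissible. For $d=1$, their sensitivities are positive, so Theorem 6 gives convergence of every linked solution. For $d\ge2$, Theorems 10 and 11 apply. Hence convergence for scalar opinions does not extend to vector opinions by the Kronecker-product argument used for constant weights.

## 7 Conclusion

On directed graphs with widely spread leaders, every admissible law in dimension at least two can approximate arbitrary dynamics while keeping its links, and can oscillate forever while achieving containment. No order $\alpha\in(0,1]$ prevents this. The navigation law has the same property in dimension one, whereas nearby leaders force its linked solutions to converge in networks of any size.

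The constructions use small signals and a designed graph. No explicit bound on the number of followers or on $R_*$ is obtained, and no claim is made about typical networks. The smallest oscillating network and the largest leader spread that guarantees convergence remain to be determined. Scalar laws whose sensitivities are nonnegative but sometimes zero, and networks in which new links may form, are not covered.
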